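# Fast Rates from the Duality Gap: The Price of Competition in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth convex minimization has error $O(1/T+\sigma/\sqrt T)$ after $T$ samples, where $\sigma$ is the noise at the solution alone. We determine the corresponding rate for smooth convex-concave games. The minimax duality gap has order
$$\min\Big\{\sqrt r\Big(\frac1T+\frac{\sigma}{\sqrt T}\Big),\ \frac1{\sqrt T}\Big\},$$
where $r$ is the number of directions in which the players interact. This is exact up to universal constants when all samples share an equilibrium ($\sigma=0$). Otherwise it is exact up to a factor $\sqrt{\log(e+1/(r\sigma^2))}$ in the noise term. The fast rate is attained by minimizing an estimated duality gap, with four first-order oracle calls per sample. It needs no best responses, strong convexity, growth condition or smoothness of the gap.

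## 1. Introduction

When a model fits every training example, stochastic minimization becomes easier. For $L$-smooth convex losses on a domain of diameter $D$, SGD has error $O(LD^2/T+\sigma D/\sqrt T)$, where $\sigma^2$ is the gradient variance at the minimizer. The variance elsewhere plays no role.

Generative modeling leads instead to games,
$$\min_{u\in U}\max_{v\in V}\ \big[M(u,v):=\mathbb E_z M(u,v;z)\big].\tag{1}$$
The classical guarantees depend on the variance over the whole domain. In the worst case they give $O(LD^2/\sqrt T)$, even with no noise at the equilibrium (Nemirovski et al., 2009; Juditsky et al., 2011).

Grnarova et al. (2021) proposed to recover the benefits of minimization by minimizing the duality gap (DG). They proved an $O(1/T)$ rate under *realizability*, meaning that all sample games share an equilibrium. Their theorem has three limitations. (i) It requires smooth sample gaps, whereas the gap of a bilinear game has a kink at the equilibrium. (ii) It requires exact best responses, whereas their practical algorithm uses a few gradient steps. (iii) Its extension to approximate realizability leaves an error floor. They also noted that they knew no similar result for descent-ascent or extragradient.

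The underlying question is whether low noise at the equilibrium makes a game as easy as a minimization problem. We show that it does, up to the square root of the dimension of the interaction, and that this factor is unavoidable.

Our contributions are the following:

- A DG method with a fast rate and none of the limitations (i)–(iii). Its worst-case players take one gradient step per sample (Theorem 1).
- A lower bound for all estimators, even those that see each sample game in full (Theorem 2).
- Fast rates under assumptions weaker than convexity (Corollary 3).
- A realizable game in three variables on which standard gradient methods have gap $\Omega(1/\sqrt T)$, while the new method has gap $O(1/T)$ (Proposition 4).

## 2. Duality Gap as a Stochastic Objective

Let $X=U\times V\subset\mathbb R^d$ be compact and convex, with diameter at most $D$ and Euclidean projection $\Pi_X$. For $x=(u,v)$ and $w=(u',v')$, set
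$$\phi_z(x,w)=M(u,v';z)-M(u',v;z),\qquad \phi=\mathbb E_z\phi_z .$$

**Definition 1 (Duality gap).** $\mathrm{DG}(x)=\max_{w\in X}\phi(x,w)$.

Our guarantees concern $\mathbb E\,\mathrm{DG}(\hat x)$, so the best responses may depend on the output $\hat x$.

### 2.1 Properties of the sample games

**Assumption 1 (Regularity).** Each $M(\cdot,\cdot;z)$ is convex-concave on $\mathbb R^d$ and has an $L$-Lipschitz gradient. On $X$, this gradient has norm at most $LD$.

Any uniform gradient bound can be put in this form by increasing $L$. The function $\phi_z$ is convex and $L$-smooth in $x$, concave and $L$-smooth in $w$, and zero when $x=w$. Writing $F_z=(\nabla_uM(\cdot;z),-\nabla_vM(\cdot;z))$, concavity gives
$$\phi_z(x,w)\le\langle F_z(x),x-w\rangle.\tag{2}$$

### 2.2 Theoretical guarantees

**Noise at the equilibrium.** The next condition covers both realizability and variance at a solution.

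**Assumption 2 ($\sigma$-realizability).** There are $x^*=(u^*,v^*)\in X$ and vectors $\xi_z$, with $\mathbb E\xi_z=0$ and $\mathbb E\|\xi_z\|^2\le\sigma^2$, such that
$$\phi_z(x^*,w)\le\langle\xi_z,x^*-w\rangle\quad\text{for all }z\text{ and all }w\in X .$$

For $\sigma=0$ this is the realizability assumption of Grnarova et al. By (2), it also holds at every equilibrium of (1) with $\xi_z=F_z(x^*)-\mathbb EF_z(x^*)$. We may therefore take $\sigma\le LD$.

**Interaction.** The vector $\nabla_x\phi_z(x^*,w)$ contains the gradients that the equilibrium players receive when their opponents deviate to $w$.

**Definition 2 (Interaction dimension).** The game has interaction dimension at most $r\ge1$ if some subspace $S$ with $\dim S\le r$ contains $\nabla_x\phi_z(x^*,w)-\xi_z$ for all $z$ and all $w\in X$.

The choice $r=d$ is always valid, but $r$ can be much smaller. Suppose
$$M(u,v;z)=M_1(u;z)-M_2(v;z)+M_3(Au,Bv;z).$$
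With the centered choice of $\xi_z$ above, we can take $r=\operatorname{rank}A+\operatorname{rank}B+1$. In particular, minimization problems have $r=1$ in every dimension.

**Fast convergence.** For $\sigma>0$ let $\Lambda=\log\big(e+L^2D^2/(r\sigma^2)\big)$. For $\sigma=0$ let $\Lambda=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with interaction dimension at most $r$. Algorithm 1 returns $\bar x\in X$ with*
$$\mathbb E\,\mathrm{DG}(\bar x)\le 52\,\frac{\sqrt r\,LD^2}{T}+223\,\sigma D\sqrt{\frac{r\Lambda}{T}} .\tag{3}$$
*The algorithm uses $L,D,r,\sigma,T$, but does not need to know $S$.*

**Optimality.** Both terms must contain $\sqrt r$.

**Theorem 2.** *Let $r\ge2$, $T\ge1$ and $0\le\sigma\le LD$. For every randomized estimator $\hat x$ that observes $T$ sample games in full, there is a bilinear game satisfying the hypotheses of Theorem 1 for which*
$$\mathbb E\,\mathrm{DG}(\hat x)\ge\frac1{4096}\min\Big\{\sqrt r\Big(\frac{LD^2}T+\frac{\sigma D}{\sqrt T}\Big),\ \frac{LD^2}{\sqrt T}\Big\}.$$

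Under Assumption 1, averaged stochastic descent-ascent has expected gap $O(LD^2/\sqrt T)$ (Nemirovski et al., 2009). The better of that method and Algorithm 1 thus matches Theorem 2, up to $\sqrt\Lambda$ in the noise term. Under realizability the minimax rate is
$$\Theta\Big(LD^2\,\frac{\sqrt{\min\{r,T\}}}{T}\Big).$$
In particular, realizability alone gives no dimension-free improvement over $1/\sqrt T$.

**Weaker convexity.** Grnarova et al. suggested relaxing convexity for one player. Our analysis allows this, and has a variant for non-monotone problems.

**Corollary 3.**

*(a) Keep Assumptions 1 and 2, but replace convexity in $u$ by star-convexity:*
$$M(u^*,v;z)\ge M(u,v;z)+\langle\nabla_uM(u,v;z),u^*-u\rangle\quad\text{on }X .$$
*Then the iterates of Algorithm 1, run with $r=d$, have $\mathbb E\max_{v\in V}\frac1T\sum_tM(u_t,v)-M(u^*,v^*)$ at most the right side of (3).*

*(b) Let $F_z$ be arbitrary $L$-Lipschitz vector fields, bounded by $LD$ on $X$. Suppose some $x^*\in X$ satisfies $\langle F_z(y),y-x^*\rangle\ge0$ for all $z$ and all $y\in X$. Then two evaluations per sample suffice to find $\hat x\in X$ with*
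$$\mathbb E\max_{w\in X}\langle\mathbb E_zF_z(\hat x),\hat x-w\rangle\le216\sqrt d\,LD^2/T .$$

For a GAN objective, part (a) concerns the uniform mixture of the generators $u_1,\dots,u_T$.

### 2.3 Algorithm

From now on $L=D=1$. This is obtained by dividing $x$ by $D$, $M$ by $LD^2$ and $\sigma$ by $LD$. Set
$$\nu=\sqrt{1+\sigma^2T},\qquad \eta=\frac1\nu,\qquad \alpha=\frac1{80\,\nu\sqrt r},\qquad \tau=\sigma\sqrt{\frac T{r\Lambda}} .$$
Let $\omega(a)$ be $1+2a/\tau$ clipped to $[0,2]$. If $\tau=0$, let $\omega(a)=2\cdot\mathbf 1\{a>0\}$.

> **Algorithm 1: Minimizing the weighted DG**
>
> Choose $x_1=w_1\in X$. For $t=1,\dots,T$, draw $z_t$, write $\phi_t=\phi_{z_t}$, and do the following.
>
> 1. Set $w_t^+=\Pi_X\big(w_t+\eta\nabla_w\phi_t(x_t,w_t)\big)$ and $w_{t+1}=w_t+\frac14(w_t^+-w_t)$.
> 2. Set $a_t=\phi_t(x_t,w_t^+)$ and $g_t=\omega(a_t)\nabla_x\phi_t(x_t,w_t^+)$.
> 3. Pass $g_t$ to Algorithm 2 and obtain $x_{t+1}$.
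>
> Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

The worst-case players $w_t$ persist between rounds. They move before the gap estimate $a_t$ is evaluated, and on the same sample. The resulting increase in $a_t$ pays for their own sampling noise. The weight $\omega$ then makes the remaining error quadratic in the noise at $x^*$.

The update of $x_t$ follows the regularized leader with revocable curvature, an idea of Gupta et al. (2026) developed by Sakaue (2026). We implement it with the Huber function
$$H_h(y)=\max_{|\mu|\le1/2}\,(\mu y-h\mu^2).$$
For $h>0$, this equals $y^2/(4h)$ when $|y|\le h$ and $|y|/2-h/4$ otherwise. Also $H_0(y)=|y|/2$.

> **Algorithm 2: Update with revocable Huber terms**
>
> Maintain a function $J$, initially $\|x-x_1\|^2/(2\alpha)$. On input $g_t$:
>
> 1. Add $\langle g_t,x-x_t\rangle$ to $J$. Set $x_{t+1}=\arg\min_XJ$ and $\delta_t=\langle g_t,x_t-x_{t+1}\rangle$.
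> 2. For each live term $Q_s$ with $|\langle g_s,x_{t+1}-x_{s+1}\rangle|>h_s$, replace $Q_s$ in $J$ by its affine tangent at $x_{t+1}$. That term is now *revoked*.
> 3. Set $h_t=\tau+6\delta_t$. If $h_t>0$, add the *live* term $Q_t(x)=H_{h_t}(\langle g_t,x-x_{t+1}\rangle)$ to $J$.

A round uses four gradients and two values of $M(\cdot;z_t)$. It also solves one strongly convex, piecewise quadratic problem over $X$, which requires no access to the game.

### 2.4 Behavior of gradient methods

Small dimension does not by itself make the usual methods fast. Let $U=[-\frac14,\frac14]$, and let $V\subset\mathbb R^2$ be the centered disc of radius $\frac14$. For a uniform random sign $s$, consider
$$M(u,v;s)=\tfrac12u\,\big\langle(\varepsilon,s),\,v-v^*\big\rangle,\qquad v^*=(\tfrac1{16},0),\quad \varepsilon=\frac1{64\sqrt T}.\tag{4}$$
This game is realizable at $(0,v^*)$, so Theorem 1 gives gap $O(1/T)$.

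**Proposition 4.** *Run any of the following projected methods on (4) for $T$ iterations, starting at the origin:*

1. *descent-ascent or extragradient with step sizes at most $1/\sqrt T$;*
2. *same-sample extragradient with any steps $\eta_t\le1/2$, equal in the two half-steps;*
3. *the simplified AdaGrad of Grnarova et al., applied to least-norm subgradients of the exact sample gaps.*

*Every convex combination of the iterates has duality gap at least $2^{-14}/\sqrt T$.*

## 3. Related work

Fast rates for smooth minimization with a small optimal loss are classical (Srebro et al., 2010). For games, analyses based on noise at the solution use expected cocoercivity (Loizou et al., 2021), quasi-strong monotonicity (Gorbunov et al., 2022) or the conditioning of a bilinear game (Li et al., 2022). The closest recent work is by Novoselov et al. (2026). They obtain sharp gap rates under a strong growth condition, which bounds the noise at every point by the mean operator. They also treat interpolation, when only a smooth convex term is sampled and the monotone term is evaluated exactly. In our setting the interaction itself is sampled, and this produces the factor $\sqrt r$.

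The objective comes from Grnarova et al. (2021). Revocation and its trace potential are due to Gupta et al. (2026), who obtain $O(\sqrt d)$ regret for cutting planes. Sakaue (2026) introduced the tangent form of revocation and proved regret bounds that are first order in the comparator's loss. Lemma 5 recovers their $\sqrt d$ bounds when $\tau=0$ and $S=\mathbb R^d$. Its new features are a penalty that is quadratic near zero and adaptation to an unknown subspace. Its determinant argument follows Hazan et al. (2007).

Theorem 2 uses a standard hypercube construction. A noiseless online version gives the $\sqrt d$ lower bound recalled by Gupta et al. Corollary 3(b) uses extragradient separating hyperplanes (Solodov and Tseng, 1996). Anagnostides et al. (2025) combined such cuts with the ellipsoid method for deterministic problems.

## 4. Conclusion

Minimizing an estimated duality gap transfers the fast rates of stochastic minimization to games, at a necessary cost of $\sqrt r$. This settles the realizable case up to constants. With noise, a factor $\sqrt\Lambda$ remains between the bounds, and we do not know whether it can be removed. We also leave open whether (3) can be attained without function values.

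# Appendix

Throughout, $L=D=1$.

## A. Proof of Theorem 1

Let $f(y)=y-H_\tau(y)$. Since $H_\tau$ is $\frac12$-Lipschitz, $f$ increases with slope at least $\frac12$. We use the following deterministic lemma, proved in Appendix A.1.

**Lemma 5.** *Run Algorithm 2 with any $\alpha>0$, $\tau\ge0$ and inputs $\|g_t\|\le G$. For every $x\in X$ and every subspace $S$ of dimension at most $r$,*
$$\sum_{t=1}^Tf(\langle g_t,x_t-x\rangle)\le\frac1{2\alpha}+63\alpha G^2r+141\,\tau r\log\Big(1+\frac{\alpha G^2T}{2\tau r}\Big)+5\alpha\sum_{t=1}^T\operatorname{dist}(g_t,S)^2 .$$
*The logarithmic term is read as zero when $\tau=0$.*

Write $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$. These samples determine $x_t$ and $w_t$. Set
$$\Delta_t=w_t^+-w_t,\qquad \xi_t=\xi_{z_t},\qquad b_t=\langle\xi_t,x^*-w_t^+\rangle,\qquad\omega_t=\omega(a_t).$$

**Step 1: one ascent step controls all best responses.** Let $\ell=\phi_t(x_t,\cdot)$ and $w\in X$. Concavity, smoothness and $\eta\le1$ give
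$$\ell(w)\le\ell(w_t)+\langle\nabla\ell(w_t),w-w_t\rangle,\qquad \ell(w_t^+)\ge\ell(w_t)+\langle\nabla\ell(w_t),\Delta_t\rangle-\frac{\|\Delta_t\|^2}{2\eta}.$$
The projection satisfies $\eta\langle\nabla\ell(w_t),w-w_t^+\rangle\le\langle\Delta_t,w-w_t^+\rangle$. Together these give the usual gradient-mapping inequality
$$\phi_t(x_t,w)\le a_t+\frac1\eta\langle\Delta_t,w-w_t\rangle-\frac{\|\Delta_t\|^2}{2\eta}.$$
It holds for every value of $z_t$. Integrating over $z_t$, we obtain, simultaneously for all $w\in X$,
$$\phi(x_t,w)\le\mathbb E_ta_t+\frac1\eta\langle\mathbb E_t\Delta_t,w-w_t\rangle-\frac{\mathbb E_t\|\Delta_t\|^2}{2\eta}.\tag{5}$$

Since $w_{t+1}=w_t+\Delta_t/4$, telescoping $\|w_t-w\|^2$ gives
$$\sum_t\langle\Delta_t,w-w_t\rangle\le2+\tfrac18\sum_t\|\Delta_t\|^2 .$$
For the martingale differences $\zeta_t=\mathbb E_t\Delta_t-\Delta_t$, Young's inequality gives
$$\sum_t\langle\zeta_t,w-w_t\rangle\le2+\tfrac18\Big\|\sum_t\zeta_t\Big\|^2+\sum_t\langle\zeta_t,w_1-w_t\rangle .$$
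Neither right side depends on $w$. The last sum has mean zero, and $\mathbb E\|\sum_t\zeta_t\|^2\le\sum_t\mathbb E\|\Delta_t\|^2$. Summing (5) therefore yields
$$\mathbb E\max_{w\in X}\sum_t\phi(x_t,w)\le\mathbb E\sum_ta_t+\frac4\eta-\frac1{4\eta}\sum_t\mathbb E\|\Delta_t\|^2 .$$

Because $\mathbb E_t\xi_t=0$,
$$\mathbb Eb_t=-\mathbb E\langle\xi_t,\Delta_t\rangle\le\eta\sigma^2+\frac{\mathbb E\|\Delta_t\|^2}{4\eta}.$$
Using convexity of $\phi(\cdot,w)$ and $4/\eta+\eta\sigma^2T\le5\nu$, we conclude that
$$T\,\mathbb E\,\mathrm{DG}(\bar x)\le\mathbb E\max_{w\in X}\sum_t\phi(x_t,w)\le\mathbb E\sum_t(a_t-b_t)+5\nu.\tag{6}$$

**Step 2: the effect of the weight.** For $\tau>0$ and all real $a,b$, we claim that
$$f\big(\omega(a)(a-b)\big)\ge a-b-b^2/\tau.\tag{7}$$
Put $y=a-b$. There are three cases.

- If $a\le-\tau/2$, the left side is zero. The right side is negative, since $-b-b^2/\tau\le\tau/4$.
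- If $|a|<\tau/2$, then $H_\tau(\omega(a)y)\le y^2/\tau$. The left side is therefore at least $y+(2ay-y^2)/\tau=y+(a^2-b^2)/\tau$.
- If $a\ge\tau/2$, the left side is at least $2y-|y|=y-2(b-a)_+$. Moreover $2(b-a)_+\le(2b-\tau)_+\le b^2/\tau$.

If $\tau=0$, then $b_t=0$ almost surely and $f(\omega(a)a)=a_+\ge a$. Thus (7) still applies to $(a_t,b_t)$, with its last term omitted.

**Step 3: directions outside $S$.** Let
$$p_t=\nabla_x\phi_t(x_t,w_t^+),\qquad e_t=p_t-\nabla_x\phi_t(x^*,w_t^+).$$
A convex $1$-smooth function $\psi$ on $\mathbb R^d$ satisfies
$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac12\|\nabla\psi(y)-\nabla\psi(x)\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Apply this to $\phi_t(\cdot,w_t^+)$. Assumption 2 gives $\phi_t(x^*,w_t^+)\le b_t$, so
$$\langle p_t,x_t-x^*\rangle\ge a_t-b_t+\tfrac12\|e_t\|^2.\tag{8}$$
Since $g_t=\omega_tp_t$, the slope bound on $f$ and (7) imply
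$$f(\langle g_t,x_t-x^*\rangle)\ge a_t-b_t-\frac{b_t^2}\tau+\frac{\omega_t}4\|e_t\|^2.\tag{9}$$

By Definition 2, $p_t-e_t-\xi_t\in S$. As $\omega_t\le2$ and $\alpha\le1/80$,
$$5\alpha\operatorname{dist}(g_t,S)^2\le10\alpha\omega_t^2\big(\|e_t\|^2+\|\xi_t\|^2\big)\le\frac{\omega_t}4\|e_t\|^2+40\alpha\|\xi_t\|^2.\tag{10}$$

**Step 4: combining the bounds.** We have $\|p_t\|\le\sqrt2$, so Lemma 5 applies with $G^2=8$ and $x=x^*$. The terms involving $e_t$ in (9) and (10) cancel. Since $|b_t|\le\|\xi_t\|$,
$$\mathbb E\sum_t(a_t-b_t)\le\frac1{2\alpha}+504\alpha r+40\alpha\sigma^2T+\frac{\sigma^2T}\tau+141\,\tau r\log\Big(1+\frac{4\alpha T}{\tau r}\Big).$$
The first three terms total at most $47\nu\sqrt r$. The last two are absent if $\sigma=0$.

If $\sigma>0$, then $\nu\ge\sigma\sqrt T$ gives $4\alpha T/(\tau r)\le\sqrt\Lambda/(r\sigma^2)$. The logarithm is thus at most $\Lambda+\frac12\log\Lambda\le1.2\Lambda$. Hence the last two terms total at most $171\sigma\sqrt{rT\Lambda}$.

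Inserting this into (6) and using $\nu\le1+\sigma\sqrt T$, we obtain
$$T\,\mathbb E\,\mathrm{DG}(\bar x)\le52\sqrt r+223\,\sigma\sqrt{rT\Lambda}.\qquad\blacksquare$$

### A.1 Proof of Lemma 5

Let $J_t$ be the function $J$ at the start of round $t$. It is convex and differentiable. Steps 2 and 3 of Algorithm 2 preserve the value and gradient at $x_{t+1}$. Therefore $x_t$ minimizes $J_t$ over $X$ for every $t$.

Adding the optimality conditions for $x_t$ and $x_{t+1}$ gives
$$0\le\langle\nabla J_t(x_{t+1})-\nabla J_t(x_t),\,x_{t+1}-x_t\rangle\le\delta_t.\tag{11}$$
In particular, $h_t\ge\tau$. Let $\mathcal A$ index the terms that are still live after round $T$.

**Step 1: revoked terms pay for their rounds.** We have $\min_XJ_{t+1}=J_t(x_{t+1})-\delta_t\ge\min_XJ_t-\delta_t$. Hence $J_{T+1}(x)\ge-\sum_t\delta_t$.

Put $\rho_t=\langle g_t,x_t-x\rangle$. Let $\widetilde Q_t$ be the final form of $Q_t$, or zero if $h_t=0$. Expanding $J_{T+1}(x)$ gives
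$$\sum_t\rho_t\le\frac1{2\alpha}+\sum_t\big(\widetilde Q_t(x)+\delta_t\big).$$
Note that $\langle g_t,x-x_{t+1}\rangle=\delta_t-\rho_t$. If $h_t>0$, then for some $|\mu|\le\frac12$,
$$\widetilde Q_t(x)=\mu(\delta_t-\rho_t)-(\tau+6\delta_t)\mu^2\le H_\tau(\rho_t)+\delta_t(\mu-6\mu^2).$$
For a revoked term, $|\mu|=\frac12$, so $\mu-6\mu^2\le-1$. For a live term, $\mu-6\mu^2\le1/24$. If $h_t=0$, then $\widetilde Q_t(x)+\delta_t=0\le H_\tau(\rho_t)$. Consequently,
$$\sum_tf(\rho_t)\le\frac1{2\alpha}+\frac{25}{24}\sum_{t\in\mathcal A}\delta_t.\tag{12}$$

**Step 2: surviving terms limit the movement.** Define
$$P_t=\Big(\frac I\alpha+\sum_{s\in\mathcal A,\ s<t}\frac{g_sg_s^\top}{2h_s}\Big)^{-1}\preceq\alpha I,\qquad q_t=g_t^\top P_tg_t .$$
If $s\in\mathcal A$ and $s<t$, then both $x_t$ and $x_{t+1}$ lie in the slab on which $Q_s$ is quadratic. All other added terms are convex. Thus (11) implies $\|x_{t+1}-x_t\|^2_{P_t^{-1}}\le\delta_t$. Cauchy–Schwarz gives $\delta_t^2\le q_t\delta_t$, and hence
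$$\delta_t\le q_t,\qquad 2h_t+q_t\le15\max\{q_t,\tau\}.\tag{13}$$

**Step 3: potentials on $S$.** Let $B_t$ be $\Pi_SP_t\Pi_S$, viewed as an operator on $S$. It is unchanged in rounds $t\notin\mathcal A$. For $t\in\mathcal A$, the Sherman–Morrison formula gives
$$B_{t+1}=B_t-\frac{y_ty_t^\top}{2h_t+q_t},\qquad y_t=\Pi_SP_tg_t.\tag{14}$$
Write $g_t=c_t+n_t$ with $c_t\in S$ and $n_t\perp S$. Rounds with $q_t\le4\alpha\|n_t\|^2$ contribute at most $4\alpha\sum_t\operatorname{dist}(g_t,S)^2$ to $\sum_{t\in\mathcal A}q_t$.

In every other round, $\|n_t\|_{P_t}\le\sqrt{q_t}/2$. Therefore
$$\langle c_t,y_t\rangle=q_t-n_t^\top P_tg_t\ge\frac{q_t}2,\qquad c_t^\top B_tc_t=\|g_t-n_t\|_{P_t}^2\le\frac{9q_t}4 .$$
Two applications of Cauchy–Schwarz give
$$\|y_t\|^2\ge\frac{q_t^2}{4G^2},\qquad y_t^\top B_t^{-1}y_t\ge\frac{q_t}9 .$$
Split these remaining rounds of $\mathcal A$ into two classes, and apply (13) and (14).

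- If $q_t\ge\tau$, then $\operatorname{tr}B_t$ falls by at least $q_t/(60G^2)$. The trace is nonincreasing, nonnegative and initially at most $\alpha r$. These rounds contribute at most $60\alpha G^2r$.
- If $q_t<\tau$, then $\log\det B_t$ falls by at least $q_t/(135\tau)$, by the matrix determinant lemma. These rounds contribute at most $135\,\tau\log\det(\alpha B_{T+1}^{-1})$.

The second class is empty if $\tau=0$. Otherwise, note that $B_{T+1}^{-1}$ is a Schur complement of $P_{T+1}^{-1}$. It is therefore dominated by the $S$-block of that matrix:
$$\alpha B_{T+1}^{-1}\preceq I_S+\frac{\alpha}{2\tau}\sum_tc_tc_t^\top .$$
By the arithmetic–geometric mean inequality, its log-determinant is at most $r\log(1+\alpha G^2T/(2\tau r))$. Substituting the three contributions into (12), with $\delta_t\le q_t$, proves the lemma. $\blacksquare$

## B. Proof of Theorem 2

**Step 1: the games.** Set
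$$N=\frac T{\nu^2}\ge\frac12,\qquad k=\min\{r-1,\lceil N\rceil\},\qquad \gamma=\frac1\nu,\qquad p=\frac k{32N}\le\frac1{16}.$$
Let $U=[-\frac14,\frac14]$, and let $V\subset\mathbb R^k$ be the centered ball of radius $\frac14$. Fix $\theta\in\{\pm1\}^k$.

With probability $1-p$, the sample game is zero. Otherwise, draw $i$ uniformly from $\{1,\dots,k\}$, draw a sign $s$ with mean $\gamma\theta_i$, and set
$$M(u,v;z)=u\Big(sv_i-\frac{\gamma}{8\sqrt k}\Big).$$
Assumption 1 holds, and the interaction dimension is at most $d=k+1\le r$. With $v^*=\theta/(8\sqrt k)$, the mean game is
$$M(u,v)=\frac{p\gamma}k\,u\,\langle\theta,v-v^*\rangle .$$
Take $x^*=(0,v^*)$ and $\xi_z=F_z(x^*)$. Then $\mathbb E\xi_z=0$. Since $1-\gamma^2=\sigma^2N$,
$$\mathbb E\|\xi_z\|^2=\frac{p(1-\gamma^2)}{64k}\le\sigma^2 .$$
Assumption 2 now follows from (2).

**Step 2: what the samples reveal.** Draw $\theta$ uniformly, and let $m$ be its posterior mean given the samples. Condition on which samples are nonzero and on their indices. This information is independent of $\theta$.

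Suppose index $i$ occurs $n_i$ times, and let $P_\pm$ be the laws of its signs given $\theta_i=\pm1$. Summing over sign sequences, the conditional mean of $m_i^2$ is
$$\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\gamma^2)^{n_i/2}\le2n_i\gamma^2 .$$
Hence $\mathbb E\|m\|^2\le2pT\gamma^2=k/16$. Every estimator $\hat x=(\hat u,\hat v)\in X$ therefore satisfies
$$\mathbb E\langle\theta,\hat v\rangle=\mathbb E\langle m,\hat v\rangle\le\sqrt k/16 .$$

**Step 3: the gap.** Since $M(\hat u,v^*)=0$,
$$\mathrm{DG}(\hat x)\ge-\min_{u\in U}M(u,\hat v)\ge\frac{p\gamma}{4k}\Big(\frac{\sqrt k}8-\langle\theta,\hat v\rangle\Big).$$
Its expectation is at least $p\gamma/(64\sqrt k)=\nu\sqrt k/(2048\,T)$. The same bound must hold for some fixed $\theta$. The theorem follows from
$$k\ge\tfrac12\min\{r,N\},\qquad \nu\sqrt N=\sqrt T,\qquad \nu\ge\frac{1+\sigma\sqrt T}{\sqrt2}.\qquad\blacksquare$$

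## C. Proof of Corollary 3

**(a)** In Step 1 of Appendix A, restrict the comparison points to $w=(u^*,v)$. For these points, the upper bound on $\ell(w)$ follows from star-convexity in $u$ and concavity in $v$. The second inequality in (6) therefore holds with the maximum restricted to these points.

The same two properties give (8) without its $e_t$ term. That term is not needed when $S=\mathbb R^d$, because $\operatorname{dist}(g_t,S)=0$. Thus the right side of (3) bounds
$$\mathbb E\max_{v\in V}\frac1T\sum_t\big(M(u_t,v)-M(u^*,v_t)\big).$$
Assumption 2 gives $M(u^*,v_t)\le M(u^*,v^*)$, which proves (a).

**(b)** Write $F_t=F_{z_t}$, and set
$$y_t=\Pi_X\big(x_t-\tfrac12F_t(x_t)\big),\qquad \kappa_t=\|x_t-y_t\|,\qquad n_t=2(x_t-y_t)-F_t(x_t).$$
The projection gives $\langle n_t,y_t-w\rangle\ge0$ for all $w\in X$. Hence $k_t=F_t(y_t)+n_t$ satisfies
$$\|k_t\|\le3\kappa_t,\qquad\langle k_t,x_t-y_t\rangle\ge\kappa_t^2,\qquad\langle k_t,y_t-x^*\rangle\ge0 .$$
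Run Algorithm 2 with $\tau=0$, $\alpha=1/(11\sqrt d)$ and $g_t=k_t/(3\kappa_t)$, taking $g_t=0$ if $\kappa_t=0$. Then $\|g_t\|\le1$ and $\langle g_t,x_t-x^*\rangle\ge\kappa_t/3$. Lemma 5 with $S=\mathbb R^d$ gives $\sum_t\kappa_t\le72\sqrt d$.

For every $w\in X$,
$$\langle F_t(x_t),x_t-w\rangle=\langle F_t(x_t),x_t-y_t\rangle+\langle2(x_t-y_t)-n_t,\,y_t-w\rangle\le3\kappa_t .$$
Integrate over $z_t$, maximize over $w$, and return a uniformly random iterate. $\blacksquare$

## D. Bilinear Games: Proof of Proposition 4

In each method, every new $v$-iterate, including extrapolated ones, has the form $\Pi_V(v+\beta(\varepsilon,s))$ for an earlier iterate $v$ and a scalar $\beta$. We check that $\sum|\beta|\le2\sqrt T$ over the whole run.

**Small steps.** There are at most $2T$ updates, each with $|\beta|\le1/(8\sqrt T)$.

**Same-sample extragradient.** First omit the projections, and let $y_t$ be the extrapolated point. The sample operator is $A_s(x-x^*)$, where $A_s$ is skew-symmetric and $\|A_s\|\le1$. Direct expansion gives
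$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\tfrac34\|y_t-x_t\|^2,\qquad\|x_{t+1}-x_t\|\le\tfrac32\|y_t-x_t\| .$$
All points stay within distance $3/32$ of $x^*$, so the projections are indeed inactive. Also $\sum_t\|y_t-x_t\|^2\le1/192$. Therefore $\sum|\beta|\le\frac52\sum_t\|y_t-x_t\|\le\sqrt T$.

**AdaGrad on the sample gaps.** The step size is at most $(\sum_{j\le t}\|g_j\|^2)^{-1/2}$, where the $g_j$ are the subgradients used. The sample gap is a function of $u$ plus $\frac18|\langle(\varepsilon,s),v-v^*\rangle|$. Its least-norm $v$-subgradient is either zero or $\pm(\varepsilon,s)/8$. Thus the $n$-th nonzero $v$-step has length at most $1/\sqrt n$, and $\sum|\beta|\le2\sqrt T$.

Projection onto $V$ cannot increase the absolute value of the first coordinate $v_1$. Every iterate, and so every convex combination of iterates, has $|v_1|\le2\varepsilon\sqrt T=1/32$. The mean game is $\frac12\varepsilon u(v_1-\frac1{16})$, and therefore
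$$\mathrm{DG}(u,v)\ge\frac\varepsilon8\Big|v_1-\frac1{16}\Big|\ge\frac{\varepsilon}{256}=\frac{2^{-14}}{\sqrt T}.\qquad\blacksquare$$
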